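# Which generalized linear models for functional data can be estimated at the parametric rate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the functional generalized linear model with a concave log-likelihood and an injective covariance operator. The error is the mean squared difference of linear predictors. We ask for which response families some law of the predictor allows the rate $1/n$ at every point of a Sobolev ball. This happens if and only if the Fisher information of the family is unbounded on average; for a canonical link, if and only if the response is not sub-Gaussian. For such families we construct predictors, unbounded but with arbitrarily light tails, for which the penalized spline likelihood estimator is root-$n$ asymptotically normal in prediction norm at every nonzero Sobolev coefficient. For Poisson regression we determine which covariance eigenvalues $\lambda_j$ are compatible with the rate $1/n$ and a nuclear information operator. The condition is $\sum\lambda_j^p<\infty$ for some $p<1/2$ if both are required on some ball, and for all $p>0$ if they are required at every nonzero coefficient.

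*AMS subject classifications:* 62G08; 62G20; 62J12; 62R10

*Keywords:* Covariance operator; Fisher information; Penalized likelihood; Poisson regression; Splines

## 1. Introduction

Counts, class labels and measurements often have to be predicted from a curve, such as a spectrum or a record over time. The functional generalized linear model treats these cases together. The response follows an exponential family whose parameter is the inner product of the curve with an unknown function. Marx and Eilers [12] fitted this model with penalized splines, and Müller and Stadtmüller [13] with truncated series. Cardot and Sarda [5] obtained rates for a penalized spline likelihood estimator when the predictor is bounded. In their Section 4.1 they wondered whether the parametric rate could be reached under suitable conditions, although the coefficient is infinite dimensional.

Later work suggests that it cannot. In the linear model with polynomially decaying eigenvalues, minimax prediction rates are polynomially slower than $1/n$ [2,7]. With exponential decay a logarithmic factor remains [3]. Root-$n$ accuracy is known for prediction at one fixed smooth curve [1], and the central limit theorems of [4] also concern predicted values rather than the whole coefficient. For generalized models, the rates of the linear model were recovered in [9], in [16] with conditional information bounded above and below, in [8] for Gaussian predictors and $L^2$ loss, and in [19] for sub-Gaussian predictors. In these results the family has no effect on the rate.

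We ask a question that does not seem to have been considered: *for which exponential families can the parametric rate occur at all?* We answer it for all the families of [5], with the loss used there. No predictor with injective covariance allows this rate on a ball in the linear, logistic, probit or log-link gamma model. Some predictors do allow it in the Poisson model, and the estimator of [5] then satisfies a central limit theorem in Hilbert space. These predictors are constructed for the purpose, but their Fisher information is finite, and any covariance operator with fast enough eigenvalue decay may be prescribed.

Section 2 describes the model. Section 3 states the results, which are discussed in Section 4 and proved in Section 5.

## 2. The functional generalized linear model

We use the framework of [5,17]. For $\eta\in\mathbb R$, let

$$Q_\eta(dy)=\exp\{b_1(\eta)y+b_2(\eta)\}\,\nu(dy)$$

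be a probability law, where $\nu$ is not a point mass and $b_1$ is $C^2$ with $b_1'>0$. Then $b_2$ is $C^2$, and the moments of $Q_\eta$ are finite and continuous in $\eta$. Put

$$s(\eta,y)=b_1'(\eta)y+b_2'(\eta),\qquad w(\eta,y)=-b_1''(\eta)y-b_2''(\eta).$$

The Fisher information $I(\eta)=E_\eta s(\eta,Y)^2=E_\eta w(\eta,Y)$ is continuous and positive. We always assume:

(H.1) $\nu$ is concentrated on an interval $S$, and $w>0$ on $\mathbb R\times S$.

Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A *design* is the law of a centered $H$-valued variable $X$ with $E\|X\|^2<\infty$, whose covariance operator $\Gamma$ satisfies:

(H.2) $\Gamma$ is injective.

Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$, with orthonormal eigenfunctions $v_j$. We write $h_j=\langle h,v_j\rangle$ for $h\in H$.

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y$ given $X$ has law $Q_{\langle\alpha,X\rangle}$. The error is measured in the prediction norm, and the information at $\beta$ defines a second quadratic form:

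$$\|h\|_\Gamma^2=E\langle h,X\rangle^2,\qquad \|h\|_\beta^2=E\big[I(\langle\beta,X\rangle)\langle h,X\rangle^2\big].$$

We say that the information is *finite* at $\beta$ if $E[I(\langle\beta,X\rangle)\|X\|^2]<\infty$. In that case $\|h\|_\beta^2=\langle\Gamma_\beta h,h\rangle$ for a nuclear operator $\Gamma_\beta$.

Fix an integer $m\ge1$, and let $W$ be the Sobolev space with squared norm $\|h\|^2+\|h^{(m)}\|^2$. A *ball* is a nonempty open ball of $W$, with any center and radius. The parametric rate is *attainable* on a set $B\subset W$ if one sequence of estimators $\tilde\alpha$ satisfies

$$\|\tilde\alpha-\alpha\|_\Gamma^2=O_P(1/n)\quad\text{for each }\alpha\in B.$$

The estimators may depend on the design and on $B$. No uniformity in $\alpha$ is required.

## 3. Estimation of the functional coefficient at the parametric rate

Fix $q>m$, and let $S_{qk}$ be the space of splines of degree $q$ with $k-1$ equispaced interior knots. The estimator $\hat\alpha_{\rm PS}$ of [5] maximizes over $\beta\in S_{qk}$ the criterion

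$$\Lambda_{n,\rho}(\beta)=\frac1n\sum_{i=1}^n\big\{b_1(\langle\beta,X_i\rangle)Y_i+b_2(\langle\beta,X_i\rangle)\big\}-\frac\rho2\|\beta^{(m)}\|^2 .$$

We set it to zero if there is no unique maximizer. Throughout, $\rho=1/n$ and $k=k_n$ is any deterministic sequence with $k\ge n^{1/(2m)}$.

The inverse information on the prediction scale, $\Sigma_\alpha=\Gamma^{1/2}\Gamma_\alpha^{-1}\Gamma^{1/2}$, is defined by the form

$$\langle\Sigma_\alpha f,f\rangle=\sup_{h\ne0}\ \langle f,\Gamma^{1/2}h\rangle^2/\|h\|_\alpha^2 .$$

A design has *property* (P) if its information is finite at every point of $H$ and the following holds for every $\alpha\in W\setminus\{0\}$: a unique maximizer exists with probability tending to one, $\Sigma_\alpha$ is nuclear, and

$$\sqrt n\,\Gamma^{1/2}(\hat\alpha_{\rm PS}-\alpha)\ \longrightarrow\ \mathcal N(0,\Sigma_\alpha)\quad\text{in distribution in }H. \tag{1}$$

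In particular, $n\|\hat\alpha_{\rm PS}-\alpha\|_\Gamma^2$ then converges in distribution.

**Theorem 3.1.** *Under* (H.1), *the following are equivalent.*

(i) $\displaystyle\limsup_{t\to\infty}\frac1t\int_{-t}^tI(\eta)\,d\eta=\infty$.

(ii) *For some design, the parametric rate is attainable on some ball.*

(iii) *For every nondecreasing $\Phi:[0,\infty)\to[1,\infty)$ there are numbers $\varepsilon_j>0$ with the following property. Every injective covariance operator with $\lambda_j\le\varepsilon_j$ for all large $j$ is the covariance of a design that has property* (P) *and satisfies $E\Phi(\|X\|)<\infty$.*

**Corollary 3.1.** *If $b_1(\eta)=\eta$, these conditions hold if and only if $Q_0$ is not sub-Gaussian.*

The next theorem restricts the design, whatever the family.

**Theorem 3.2.** *Assume* (H.1), *and consider a design for which the parametric rate is attainable on a ball $B$.*

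(i) *There is no constant $K$ such that $\|h\|_\beta^2\le K\|h\|_\Gamma^2$ for all $\beta\in B$ and $h\in H$. In particular, $X$ is unbounded.*

(ii) *If the information is finite at each point of $B$, then $\sum_j\lambda_j^{1/2}<\infty$.*

For count data the admissible covariance operators can be determined exactly.

**Theorem 3.3.** *Let $Q_\eta$ be the Poisson law with mean $e^\eta$, and let $\Gamma$ be an injective covariance operator.*

(i) *There exist a design with covariance $\Gamma$ and a ball on which the information is finite and the parametric rate is attainable if and only if $\sum_j\lambda_j^p<\infty$ for some $p<1/2$.*

(ii) *There exists a design with covariance $\Gamma$ for which the information is finite and the parametric rate is attainable on all of $W\setminus\{0\}$ if and only if $\sum_j\lambda_j^p<\infty$ for every $p>0$. This design can then be chosen with property* (P).

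**Remark 3.1.** The necessary conditions remain valid if the rate is required only at the entire functions in the ball, so even analytic coefficients do not avoid them. The proof also shows that no estimator has error $o_P(1/n)$ throughout a ball on which the information is finite.

## 4. Discussion

### 4.1. Where does the gain come from?

In a regular model of dimension $D$, the limiting error of an efficient estimator has mean $n^{-1}\operatorname{tr}(\Gamma\Gamma_\alpha^{-1})$. If $\Gamma_\alpha$ is comparable with $\Gamma$, this is of order $D/n$. Such a comparison is inequality (29) of [5], and it explains why the family plays no role there.

In the designs with property (P), an eigenfunction of high index $j$ enters $X$ together with a large random multiple of an earlier one. The linear predictor then has a wide range, and the observation is on average very informative. Direction $j$ contributes only $O(j^{-2}/n)$ to the error, and these contributions are summable. The point $\alpha=0$ is excluded because $\Gamma_0=I(0)\Gamma$.

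It is classical that root-$n$ limits exist in a norm that is Hilbert–Schmidt with respect to the information norm; see for instance [6]. Usually that weaker norm is chosen by the statistician. Here it is the ordinary prediction norm.

### 4.2. Which families are concerned?

The information is bounded for the normal linear, logit and probit models, and for the gamma model with logarithmic link. Condition (i) of Theorem 3.1 therefore fails for them. It holds for the Poisson model, where $I(\eta)=e^\eta$.

Unboundedness of $I$ is not enough. Take the canonical family generated by $\nu=\sum_{j\ge1}e^{-4^j/2}\delta_{2^j}$. The law $Q_0$ is sub-Gaussian, so the parametric rate is never attainable on a ball. Yet at $\eta=3\cdot2^{j-1}$ the atoms $2^j$ and $2^{j+1}$ have equal masses tending to $1/2$, so $I(\eta)\to\infty$ along these points.

### 4.3. Do the eigenvalues decide?

The Brownian and Ornstein–Uhlenbeck covariances, the two examples of [5], have $\lambda_j\asymp j^{-2}$. By Theorem 3.2, no design with either covariance combines finite information and the parametric rate on a ball, whatever the family. This case is exactly borderline. By Theorem 3.3, every covariance with $\lambda_j\asymp j^{-a}$, $a>2$, is admissible on some ball in the Poisson model.

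The covariance alone does not decide, however. For a Gaussian design and a Poisson response, the Cauchy–Schwarz inequality gives $\|h\|_\beta^2\le\sqrt3\,e^{\|\beta\|_\Gamma^2}\|h\|_\Gamma^2$. Theorem 3.2(i) then excludes the parametric rate for every $\Gamma$.

### 4.4. What is not claimed

We characterize families and covariance operators, not individual designs. The loss is on the scale of the linear predictor, and the convergence in (1) is for fixed $\alpha$. The sufficiency in Theorem 3.3(i) is proved with an explicit estimator adapted to the design, not with $\hat\alpha_{\rm PS}$.

## 5. Proofs

The proofs rest on three lemmas. The first combines Assouad's method [18] with Le Cam's idea [11] of averaging over the parameter to exclude superefficiency. The second uses a quadratic approximation in growing dimension and convexity, in the manner of [8,10,14]. Constants $c,C>0$ may depend on the family, the design and $\alpha$, but not on $n$, $j$ or $h$.

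Every ball $B$ contains a polynomial $\alpha_0$. Choose $u\in(0,1]$ and $0<c_l\le1/l!$ so small that all the functions

$$\beta(x)=U\Big(\alpha_0(x)+\sum_{l\ge0}\xi_lx^l\Big),\qquad 1\le U\le1+u,\quad|\xi_l|\le c_l, \tag{2}$$

belong to $B$. They are entire. Let $\Pi$ be the law of $\beta$ when $U$ and the $\xi_l$ are independent and uniform on these intervals. Put

$$\bar I(X)=\int I(\langle\beta,X\rangle)\,\Pi(d\beta),\qquad g_j=E\big[\bar I(X)\langle v_j,X\rangle^2\big]>0 .$$

**Lemma 5.1.** *If $\sum g_j<\infty$ and the parametric rate is attainable on the entire functions in $B$, then $\sum\lambda_j/g_j<\infty$.*

Next, fix a nondecreasing function $M(R)\ge e^R$ such that, for $R>0$ and $|\eta|\le R$,

$$I(\eta)\le M(R),\qquad E_\eta w(\eta,Y)^2\le M(R)I(\eta),\qquad \inf_{|x|\le1/M(R)}I(\eta+x)\ge\tfrac12I(\eta), \tag{3}$$

$$E_\eta\sup_{|x|\le1/M(R)}|w(\eta+x,Y)-w(\eta,Y)|\le e^{-R}I(\eta). \tag{4}$$

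Such a function exists because $I$ is positive and because $I$, $b_1''$, $b_2''$ and the moments of $Q_\eta$ are continuous. For the Poisson family we can take $M(R)=2e^R$.

**Lemma 5.2.** *Let $\Gamma$ be an injective covariance operator. Suppose that a nondecreasing sequence $L_j\ge1$ satisfies, for every $b>0$,*

$$\frac{L_j}{\log j}\to\infty,\qquad\frac1{j^3L_j}\int_{-bL_j}^{bL_j}I\to\infty,\qquad\frac{\log M(bL_j)}{\log(1/\lambda_j)}\to0. \tag{5}$$

*Then $\Gamma$ is the covariance of a design with property* (P). *This design satisfies $E\Phi(\|X\|)<\infty$ for every nondecreasing $\Phi\ge1$ with $\sum\lambda_j^{1/2}\Phi(jL_j)<\infty$.*

**Lemma 5.3.** *In the Poisson model, let $\Gamma$ be an injective covariance operator with $\sum\lambda_j^p<\infty$ for some $0<p<1/2$. There are a design with covariance $\Gamma$ and an estimator $\tilde\alpha$ such that, for every $\alpha\in H$ with $1<\alpha_1<(1-p)/p$, the information is finite at $\alpha$ and $E\|\tilde\alpha-\alpha\|_\Gamma^2=O(1/n)$.*

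### 5.1. Proof of the theorems

*Theorem 3.1.* Clearly (iii) implies (ii).

Suppose that (i) fails. Then $\int_{-t}^tI\le Kt$ for some $K$ and all $t>0$. For the variable $U$ in (2) and $z\ne0$,

$$EI(Uz)=\frac1{u|z|}\Big|\int_z^{(1+u)z}I\Big|\le\frac{2K}u .$$

The same bound holds at $z=0$ by continuity. Hence $\bar I\le2K/u$ and $g_j\le2K\lambda_j/u$ for every design and ball. Thus $\sum g_j<\infty$ and $\sum\lambda_j/g_j=\infty$, and Lemma 5.1 shows that (ii) fails.

Suppose that (i) holds. Choose increasing $t_j\ge1$ with $\int_{-t_j}^{t_j}I\ge j^5t_j$, and put

$$L_j=jt_j,\qquad\varepsilon_j=M(jL_j)^{-j}\{j^2\Phi(jL_j)\}^{-2}.$$

For $j\ge1/b$, the second expression in (5) is at least $j$. If $\lambda_j\le\varepsilon_j$ for large $j$, the other hypotheses of Lemma 5.2 hold as well. This gives (iii). ∎

*Corollary 3.1.* Put $\psi=-b_2$ and $\varphi(t)=\psi(t)+\psi(-t)-2\psi(0)$. Then $\varphi$ is convex and nonnegative, and $\varphi'(t)=\int_{-t}^tI$. Since $t\varphi'(t)\le\varphi(2t)$, we have $\varphi'(t)=O(t)$ if and only if $\varphi(t)=O(t^2)$. As $\psi$ is bounded below by an affine function, this is equivalent to $\log E_0e^{tY}=\psi(t)-\psi(0)=O(t^2)$ as $|t|\to\infty$. That is the sub-Gaussian property. ∎

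*Theorem 3.2.* A constant $K$ as in (i) would give $g_j\le K\lambda_j$, contradicting Lemma 5.1. If $X$ is bounded, such a constant exists because $I$ is continuous and $B$ is bounded.

For (ii), the map $\beta\mapsto\operatorname{tr}\Gamma_\beta=E[I(\langle\beta,X\rangle)\|X\|^2]$ is lower semicontinuous by Fatou's lemma. It is finite on $B$, so by Baire's theorem it is bounded on a smaller ball. Apply Lemma 5.1 to that ball. Then

$$\Big(\sum\lambda_j^{1/2}\Big)^2\le\sum g_j\,\sum\lambda_j/g_j<\infty .\qquad∎$$

*Theorem 3.3.* We first prove necessity. Let $r>1$. Suppose that the parametric rate is attainable on a ball $B'$ and that $\operatorname{tr}\Gamma_\beta$ is bounded on $rB'$. With $\Pi$ constructed on $B'$, put

$$\gamma_j=\int E\big[e^{r\langle\beta,X\rangle}\langle v_j,X\rangle^2\big]\,\Pi(d\beta).$$

Then $\sum\gamma_j<\infty$. Hölder's inequality gives $g_j\le\lambda_j^{1-1/r}\gamma_j^{1/r}\le\lambda_j+\gamma_j$, so Lemma 5.1 yields $\sum(\lambda_j/\gamma_j)^{1/r}<\infty$. By Hölder's inequality again,

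$$\sum\lambda_j^{1/(r+1)}\le\Big(\sum(\lambda_j/\gamma_j)^{1/r}\Big)^{r/(r+1)}\Big(\sum\gamma_j\Big)^{1/(r+1)}<\infty. \tag{6}$$

In both parts, Baire's theorem provides a ball $B_1$, inside the given set, on which the trace is bounded. In (i), take a smaller concentric ball $B'$ and $r>1$ so close to $1$ that $rB'\subset B_1$. In (ii), take any $r>1$ and $B'=B_1/r$. Inequality (6) gives the stated conditions.

Sufficiency in (i) follows from Lemma 5.3, since $\{\alpha\in W:1<\alpha_1<(1-p)/p\}$ is open and nonempty. In (ii), summability for all $p$ and monotonicity give $\log j=o(\log(1/\lambda_j))$. Hence (5) holds with $M(R)=2e^R$ and

$$L_j=\{\log(ej)\log(e\lambda_1/\lambda_j)\}^{1/2},$$

and Lemma 5.2 applies. ∎

### 5.2. Proof of Lemma 5.1

Fix $D\ge1$. The form $h\mapsto E[\bar I(X)\langle h,X\rangle^2]$ is continuous on $H$, because $\sum g_j<\infty$. We can therefore choose polynomials $\phi_1,\dots,\phi_D$ so close to $v_1,\dots,v_D$ that

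$$E[\bar I(X)\langle\phi_j,X\rangle^2]\le2g_j,\qquad\Big\|\sum_{j\le D}z_j\phi_j\Big\|_\Gamma^2\ge\frac12\sum_{j\le D}\lambda_jz_j^2\quad(z\in\mathbb R^D). \tag{7}$$

Put $\tau_j=(64ng_j)^{-1/2}$. Let $\delta_l$ be the largest modulus of the coefficient of $x^l$ in $\sum_jz_j\tau_j\phi_j$ over $z\in[-1,1]^D$. Each $\delta_l$ is $O(n^{-1/2})$, and all but a fixed finite number vanish. For large $n$, let the $\xi_l'$ be independent and uniform on $[-c_l+\delta_l,c_l-\delta_l]$, independent of $U$. Define

$$\beta_z=U\Big(\alpha_0+\sum_l\xi_l'x^l+\sum_{j\le D}z_j\tau_j\phi_j\Big).$$

For each $z\in[-1,1]^D$, the law of $\beta_z$ is at most $\prod_l(1-\delta_l/c_l)^{-1}\Pi$. For large $n$ it is therefore at most $2\Pi$.

Let $P_\beta$ be the law of the sample, and let $\mathcal H^2$ denote the integral of the squared difference of root densities. The derivative in $\eta$ of the root density of $Q_\eta$ has squared $L^2(\nu)$ norm $I(\eta)/4$. The Cauchy–Schwarz inequality and the subadditivity of $\mathcal H^2$ over products give

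$$\mathcal H^2(P_\beta,P_{\beta+h})\le\frac n4\int_0^1\|h\|_{\beta+th}^2\,dt .$$

Suppose that $\omega,\omega'\in\{-1,1\}^D$ differ only in coordinate $j$. Then $\beta_{\omega'}-\beta_\omega=\pm2U\tau_j\phi_j$ with $U\le2$, and the segment between them consists of functions $\beta_z$. Averaging over $(U,\xi')$ and using (7), we get

$$E\,\mathcal H^2(P_{\beta_\omega},P_{\beta_{\omega'}})\le\frac n4\cdot16\tau_j^2\cdot4g_j=\frac14 .$$

Total variation is at most $\mathcal H$, so its average is at most $1/2$.

Now draw $\omega$ uniformly, and draw the sample from $P_{\beta_\omega}$. Given an estimator $\tilde\alpha$, let $\hat\omega$ minimize $\|\tilde\alpha-\beta_{\hat\omega}\|_\Gamma$ over $\{-1,1\}^D$. The two-point testing bound, applied conditionally on $U$, $\xi'$ and the other signs, gives $P(\hat\omega_j\ne\omega_j)\ge1/4$. Moreover, by (7),

$$\|\tilde\alpha-\beta_\omega\|_\Gamma^2\ge\tfrac14\|\beta_{\hat\omega}-\beta_\omega\|_\Gamma^2\ge\tfrac12\sum_{j\le D}\lambda_j\tau_j^2\,1\{\hat\omega_j\ne\omega_j\}.$$

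Put $A_D=\sum_{j\le D}\lambda_j/g_j$. The last sum lies between $0$ and $A_D/(64n)$, and its mean is at least a quarter of this maximum. It is therefore at least an eighth of the maximum with probability at least $1/8$. Using the domination by $2\Pi$ and Fatou's lemma, we obtain

$$\int\limsup_{n\to\infty}P_\beta\Big(n\|\tilde\alpha-\beta\|_\Gamma^2\ge\frac{A_D}{1024}\Big)\,\Pi(d\beta)\ge\frac1{16}. \tag{8}$$

If $\tilde\alpha$ attains the parametric rate and $A_D\to\infty$, the integrand tends to zero pointwise as $D\to\infty$. This contradicts (8), so $A_D$ is bounded. The case $D=1$ of (8) gives the last assertion of Remark 3.1. ∎

### 5.3. Proof of Lemma 5.2

*Step 1: the design.* By (5) and $M(R)\ge e^R$, the quantities $j$, $L_j$ and $M(bL_j)$ are all $\lambda_j^{-o(1)}$. Hence

$$\sum_j\lambda_j^\epsilon M(bL_j)L_j^2<\infty\qquad\text{for all }\epsilon,b>0. \tag{9}$$

Put $\pi_j=\lambda_j^{1/2}/\sum_i\lambda_i^{1/2}$ and $r_j=\sum_{i\ge j}\pi_iL_i^2$. Let $l_j$ be the number of indices $l<j$ with $\lambda_l\ge\max(r_j,\pi_j^{1/2})$. These indices are $1,\dots,l_j$, and $l_j\to\infty$. Define

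$$d_l=\sum_{j:\,l_j\ge l}\frac{\pi_jL_j^2}{3l_j},\qquad a_j=\Big(\frac{\lambda_j-d_j}{\pi_j}\Big)^{1/2}.$$

The first $j$ with $l_j\ge l$ satisfies $r_j\le\lambda_l$, so $d_l\le\lambda_l/3$. Thus $\pi_ja_j^2\ge2\lambda_j/3$ and $a_j^2\le C\lambda_j^{1/2}$.

Draw a level $N$ with $P(N=j)=\pi_j$. Given $N=j$, let $\sigma$, $V$ and $K$ be independent and uniform on $\{-1,1\}$, $[-1,1]$ and $\{1,\dots,l_j\}$ respectively. Set

$$X=\sigma a_jv_j+L_jVv_K,$$

omitting the second term if $l_j=0$. This variable is centered. Its covariance is diagonal in the basis $(v_j)$, with entries $\pi_ja_j^2+d_j=\lambda_j$.

On level $j$ we have $\|X\|\le L_j+C$, which gives the assertion about $\Phi$. By (3) and (9), the information is finite everywhere.

*Step 2: a lower bound for the information.* Fix $\alpha\in W\setminus\{0\}$ and write $\eta=\langle\alpha,X\rangle$. Choose $l^*$ with $b=|\alpha_{l^*}|>0$. For large $j$ we have $l_j\ge l^*$, and on level $j$,

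$$\eta=\eta_0+\sigma a_j\alpha_j,\qquad\eta_0=L_jV\alpha_K,\qquad|a_j\alpha_j|\le1/M(\|\alpha\|L_j).$$

By (3), $I(\eta)\ge I(\eta_0)/2$. Averaging first over $\sigma$, and then retaining only $K=l^*$, gives

$$E[I(\eta)\langle h,X\rangle^2\mid N=j]\ge\frac{a_j^2h_j^2}2E[I(\eta_0)\mid N=j]\ge\frac{a_j^2h_j^2}{4jbL_j}\int_{-bL_j}^{bL_j}I .$$

By (5), this is at least $j^2a_j^2h_j^2$ for large $j$. On the finitely many remaining levels, $I(\eta)$ is bounded below. Therefore

$$\|h\|_\alpha^2\ge c\sum_jj^2\lambda_jh_j^2\qquad(h\in H). \tag{10}$$

*Step 3: single observations have little influence.* Equip $W$ with the Hilbert norm

$$\|h\|_n^2=n\|h\|_\alpha^2+\|h^{(m)}\|^2 .$$

By Taylor's formula, $h$ is a polynomial of degree less than $m$ plus a remainder of norm at most $\|h^{(m)}\|$. On those polynomials, $\|\cdot\|$ and $\|\cdot\|_\Gamma$ are equivalent by (H.2). Together with (10), this gives

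$$\|h\|^2+n\|h\|_\Gamma^2\le C\|h\|_n^2. \tag{11}$$

Put $\kappa=\sup\{|\langle h,X\rangle|:\|h\|_n\le1\}$, so that $\kappa\le C\|X\|$. Let $J$ be the largest $j$ with $\pi_j\ge n^{-3/2}$, and let $\chi=1\{N\le J\}$. Take $R=C_0L_J$, with a constant $C_0\ge1$ such that $|\eta|\le R$ when $\chi=1$. Since $\lambda_J\ge cn^{-3}$, (5) implies

$$J\to\infty,\qquad J+L_J+M(R)=n^{o(1)},\qquad J^3e^{-R}\to0 .$$

By (11), $h_j^2\le C\min\{1,(n\lambda_j)^{-1}\}$ when $\|h\|_n\le1$. Hence $a_j^2h_j^2\le Cn^{-1/2}$. On levels $j\le J$ we also have $\lambda_K\ge\pi_j^{1/2}\ge n^{-3/4}$, and so $L_j^2h_K^2\le CL_J^2n^{-1/4}$. For large $n$, therefore,

$$\chi\kappa\le n^{-1/9}. \tag{12}$$

The form $h\mapsto nE[\chi I(\eta)\langle h,X\rangle^2]$ has rank at most $J$ and is dominated by $\|h\|_n^2$. Taking its trace gives

$$nE[\chi I(\eta)\kappa^2]\le J. \tag{13}$$

For $j>J$ we have $\pi_j\le n^{-9/8}\pi_j^{1/4}$. Thus (3) and (9) yield

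$$nP(N>J)+nE[(1-\chi)I(\eta)\kappa^2]\le Cn^{-1/8}. \tag{14}$$

*Step 4: quadratic approximation.* Let $\eta_i,\chi_i,\kappa_i$ refer to observation $i$, and put

$$Z_n(h)=\sum_is(\eta_i,Y_i)\langle h,X_i\rangle,$$

$$F(h)=-n\{\Lambda_{n,\rho}(\alpha+h)-\Lambda_{n,\rho}(\alpha)\},\qquad F^*(h)=\tfrac12\|h\|_n^2+\langle\alpha^{(m)},h^{(m)}\rangle-Z_n(h).$$

We claim that

$$\sup_{\|h\|_n\le J}|F(h)-F^*(h)|=o_P(1). \tag{15}$$

By (14), we may work on the event that all $\chi_i$ equal $1$. For $\|h\|_n\le J$ and large $n$, (12) gives $|\langle h,X_i\rangle|\le1/M(R)$. Taylor's formula gives

$$2\{F(h)-F^*(h)\}=\sum_i\chi_iw(\eta_i+x_i,Y_i)\langle h,X_i\rangle^2-n\|h\|_\alpha^2,\qquad|x_i|\le1/M(R).$$

We make three replacements in the sum, each uniformly over $\|h\|_n\le J$.

First, replace $w(\eta_i+x_i,Y_i)$ by $w(\eta_i,Y_i)$. By (4) and (13), the error is bounded by a variable of mean at most $J^3e^{-R}\to0$.

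Second, replace the sum by its expectation. The difference is a sum of independent centered quadratic forms. Relative to $\|\cdot\|_n$, its expected squared Hilbert–Schmidt norm is at most

$$nE[\chi w(\eta,Y)^2\kappa^4]\le M(R)\,n^{-2/9}J,$$

by (3), (12) and (13). The error is thus $O_P(J^{5/2}M(R)^{1/2}n^{-1/9})=o_P(1)$.

Third, remove $\chi$ from the expectation, which then equals $n\|h\|_\alpha^2$. By (14), the error is at most $CJ^2n^{-1/8}\to0$. This proves (15).

*Step 5: existence and localization.* We use the standard approximation property of splines [15, Chapter 6]: for each $f\in W$ there is $f^{[k]}\in S_{qk}$ with

$$\|f^{[k]}-f\|\le Ck^{-m}\|f^{(m)}\|,\qquad\|(f^{[k]})^{(m)}\|\le C\|f^{(m)}\|. \tag{16}$$

The minimizer of $F^*$ on the affine space $S_{qk}-\alpha$ is $h^*=h^0+\zeta$. Here $\alpha^0=\alpha+h^0$ minimizes $n\|f-\alpha\|_\alpha^2+\|f^{(m)}\|^2$ over $f\in S_{qk}$, and $\zeta\in S_{qk}$ is defined by

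$$\langle\zeta,f\rangle_n=Z_n(f)\qquad(f\in S_{qk}).$$

Since $nk^{-2m}\le1$, (16) gives

$$n\|h^0\|_\alpha^2+\|(\alpha^0)^{(m)}\|^2\le C. \tag{17}$$

By (13) and (14), $E\|\zeta\|_n^2\le nE[I(\eta)\kappa^2]\le J+o(1)$. Hence $\|h^*\|_n=O_P(\sqrt J)$.

On $S_{qk}-\alpha$ we have $F^*(h)=F^*(h^*)+\frac12\|h-h^*\|_n^2$. Fix $\epsilon\in(0,1)$. By (15), with probability tending to one, $F>F(h^*)$ on the sphere $\|h-h^*\|_n=\epsilon$ in this space. The function $F$ is convex by (H.1). Its minimum is therefore attained, and all minimizers lie inside the sphere.

Suppose that two minimizers differ by $f\ne0$. Strict convexity of each likelihood term and of the penalty forces $\langle f,X_i\rangle=0$ for all $i$ and $f^{(m)}=0$. Then a whole line would consist of minimizers, which is impossible. So the minimizer is unique, and by (11),

$$\sqrt n\,\|\hat\alpha_{\rm PS}-\alpha-h^*\|_\Gamma=o_P(1). \tag{18}$$

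*Step 6: the limit law.* Let $H_\alpha$ be the completion of $H$ for $\|\cdot\|_\alpha$. Each $e\in H_\alpha$ defines a random variable $e(X)$, extending $\langle e,X\rangle$. The score $Z_n$ extends accordingly, with $EZ_n(e)^2=n\|e\|_\alpha^2$. By (10), there are $e_j\in H_\alpha$ such that

$$\lambda_j^{1/2}h_j=\langle e_j,h\rangle_\alpha,\qquad\|e_j\|_\alpha^2\le Cj^{-2}.$$

By its definition, $\Sigma_\alpha$ has matrix $(\langle e_j,e_l\rangle_\alpha)$ in the basis $(v_j)$. It is therefore nuclear.

Let $e_{jn}$ minimize $\|e_j-f\|_\alpha^2+n^{-1}\|f^{(m)}\|^2$ over $f\in S_{qk}$, and denote the minimum by $\epsilon_{jn}^2$. Taking $f=0$ gives $\epsilon_{jn}^2\le Cj^{-2}$. For fixed $j$, the density of $W$ in $H_\alpha$ and (16) give $\epsilon_{jn}\to0$. Consequently $\sum_j\epsilon_{jn}^2\to0$.

The normal equations for $e_{jn}$ read $\langle e_{jn},f\rangle_n=n\langle e_j,f\rangle_\alpha$ for $f\in S_{qk}$. With $f=\zeta$ they give

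$$(n\lambda_j)^{1/2}\zeta_j=n^{-1/2}Z_n(e_{jn}).$$

This differs from $n^{-1/2}Z_n(e_j)$ by at most $\epsilon_{jn}$ in $L^2(P)$.

The normal equations for $\alpha^0$ read $n\langle h^0,f\rangle_\alpha=-\langle(\alpha^0)^{(m)},f^{(m)}\rangle$. With $f=e_{jn}$ and (17), they give

$$(n\lambda_j)^{1/2}|h^0_j|=\Big|\sqrt n\,\langle e_j-e_{jn},h^0\rangle_\alpha-n^{-1/2}\langle(\alpha^0)^{(m)},e_{jn}^{(m)}\rangle\Big|\le C\epsilon_{jn}.$$

Summing squares over $j$ and using (18), we obtain in $H$

$$\sqrt n\,\Gamma^{1/2}(\hat\alpha_{\rm PS}-\alpha)=\frac1{\sqrt n}\sum_{i=1}^ns(\eta_i,Y_i)\sum_je_j(X_i)v_j+o_P(1).$$

The summands are independent, identically distributed and centered, with nuclear covariance $\Sigma_\alpha$. The central limit theorem in Hilbert space gives (1). ∎

### 5.4. Proof of Lemma 5.3

Put $L_j=p\log(1/\lambda_j)$. Choose $j_0\ge1$ such that $\sum_{j>j_0}\lambda_j<1$ and $\sum_{j>j_0}\lambda_jL_j^2<\lambda_1$.

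For $j>j_0$, give probability $\lambda_j/4$ to each of the four points $\pm L_jv_1\pm v_j$. Share the remaining probability equally among the points $\pm a_jv_j$, $j\le j_0$. Choose these $a_j>0$ so that $E\langle v_j,X\rangle^2=\lambda_j$. The resulting design has covariance $\Gamma$.

For $\alpha$ as in the lemma, $1-p\alpha_1>p$, and therefore

$$E\big[e^{\langle\alpha,X\rangle}\|X\|^2\big]\le C+C\sum_{j>j_0}\lambda_j^{1-p\alpha_1}(1+L_j^2)<\infty .$$

For $j\le j_0$, put $x_j^\pm=\pm a_jv_j$. For $j>j_0$, put $x_j^\pm=L_jv_1\pm v_j$ and $a_j=1$. In both cases $\langle\alpha,x_j^+-x_j^-\rangle=2a_j\alpha_j$. Let $n_j^\pm$ be the number of observations at $x_j^\pm$, and let $T_j^\pm$ be the sum of their responses. Define

$$\tilde\alpha_j=\frac1{2a_j}\log\frac{(T_j^++1)/n_j^+}{(T_j^-+1)/n_j^-}\quad\text{if }n_j^+n_j^->0,$$

and $\tilde\alpha_j=0$ otherwise. Only finitely many of these coordinates are nonzero.

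If $T$ is Poisson with mean $\mu$, then $E[\mu/(T+1)]\le1$. Since $\log^2x\le x-2+1/x$, it follows that

$$E\log^2\{(T+1)/\mu\}\le1/\mu .$$

Hence, conditionally on the curves and when $n_j^+n_j^->0$, the mean squared error of $\tilde\alpha_j$ is at most

$$\frac1{2a_j^2}\sum_\pm\frac1{n_j^\pm\exp\langle\alpha,x_j^\pm\rangle}.$$

A binomial variable $n'$ with parameters $(n,\pi)$ satisfies $E[1/(n'+1)]\le1/(n\pi)$. Consequently

$$P(n'=0)\le\frac1{n\pi},\qquad E\Big[\frac{1\{n'>0\}}{n'}\Big]\le\frac2{n\pi}.$$

For $j>j_0$ we have $\pi=\lambda_j/4$. Since $\alpha_1>1$, we also have $\exp\langle\alpha,x_j^\pm\rangle\ge e^{-\|\alpha\|}\lambda_j^{-p}$. Therefore

$$n\lambda_jE(\tilde\alpha_j-\alpha_j)^2\le8e^{\|\alpha\|}\lambda_j^p+8\alpha_j^2 ,$$

and the right-hand side is summable in $j$. The same inequalities bound each of the first $j_0$ terms uniformly in $n$. Thus $nE\|\tilde\alpha-\alpha\|_\Gamma^2$ is bounded. ∎
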